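# RoPE Loses Its Locality Bias at Almost Every Scale, for Every Query and Key

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2026) argue that, in long contexts, Rotary Positional Embedding (RoPE) prefers a near position to a far one no more often than chance. Their analysis replaces attention scores by normal variables and assumes nearly equal rotary amplitudes. We remove both assumptions. Consider a head with $h$ frequencies, base $B$ and $f$ bits of precision. If $h/\log B$ is bounded, any query and key can show a locality bias at only $O(f)$ of the lengths $2,4,8,\dots$. For larger $h/\log B$, outside an exponentially small set of values, the bound is $O(fh/\log B)$, and a construction attains it. The same bounds hold in exact arithmetic, with $f$ replaced by the logarithm of an amplitude ratio. Within the normal model we also allow arbitrary frequencies. Over a wide range of $f$, the longest context on which any rotary head keeps its locality bias in that model is $\exp\Theta(\sqrt{hf})$.

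## 1 Introduction

One motivation for RoPE (Su et al., 2021) is that a key should tend to score higher when it is closer to the query. Du et al. (2026) test this by placing the same key at random in each half of a context of length $M$. A **position inversion** occurs if the farther copy wins. Their Theorem 1 bounds its probability from below by

$$\frac12-O\left(\sqrt{\frac{h}{\log B\,\log M}}\right).$$

This bound concerns normal surrogates for the scores, and it requires all frequencies to have about the same amplitude. Trained heads often concentrate on a few frequencies (Barbero et al., 2025), and then the scores need not be close to normal. Wu, Du and Peng (2026) control the first two moments for unequal amplitudes, but still use a Gaussian approximation to obtain probabilities. *Can a head escape position inversion by choosing its amplitudes, or its frequencies, well?*

We determine how far it can.

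- **Amplitudes help only at a limited number of scales** (§3). We prove this for the actual scores of every query and key. For typical bases, the locality bias is lost at almost every scale once $\log B\log M\gg hf$.
- **Other frequencies face a similar limit** (§4). In the normal model, we extend the bound of Du et al. to arbitrary amplitudes and arbitrary frequencies.
- **The thresholds are sharp** (§5). When $\log B\log M\ll hf$, and under mild conditions on $f$, power-law amplitudes make inversions rare at nearly every length.

## 2 A Multiscale View of RoPE

### 2.1 Background

For a query $\mathbf q$ and a key $\mathbf k$ at integer distance $m$, the **RoPE product** is

$$S(m)=\sum_{n=0}^{h-1}a_n\cos(\omega_nm+\phi_n).$$

Every choice of amplitudes $a_n\ge0$ and phases $\phi_n$ arises from some $\mathbf q,\mathbf k$. **Standard RoPE** has $\omega_n=\theta^n$, where

$$\theta=B^{-1/h}=e^{-1/D},\qquad D=h/\ln B .$$

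We call $D$ the frequency density. It is about $5$ when $h=64$ and $B=500{,}000$.

Let $A=\sum a_n>0$. As in Du et al., a precision of $f\ge1$ bits gives the resolution $\varepsilon=2^{-f}A$. A coarser resolution would only strengthen our impossibility results.

For even $L$, draw independent uniform integers $m_1\in[0,L/2)$ and $m_2\in[L/2,L)$. Put $X=S(m_1)$ and $Y=S(m_2)$, and define

$$p_{\rm inv}(L)=\Pr(X<Y),\qquad p_f(L)=\Pr(X\le Y+\varepsilon).$$

Thus $p_f$ is the probability that the two positions are inverted or aliased. The **normal model** $\tilde p_f(L)$ is defined like $p_f(L)$, with $X,Y$ replaced by independent normal variables having the same means and variances.

A **scale** is a length $L\in\{2,4,8,\dots\}$. For $0<\eta<1/2$, it is **$\eta$-local** if $p_f(L)<1/2-\eta$. The letters $C,c$ denote positive constants that may change from line to line.

### 2.2 Key Insight: Signal at One Scale Is Noise at the Next

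Informally, the decay seen at length $L$ comes from the roughly $D$ frequencies near $1/L$. If they have amplitude $a$, they produce a drift of order $Da$. At greater lengths the same terms oscillate and add $Da^2$ to the variance. A drift that beats the existing noise therefore multiplies the variance by $1+\Omega(1/D)$. The variance can range only from $\varepsilon^2$ to $A^2$, so this can happen $O(Df)$ times. The proofs must also handle non-normal scores, and resonances that make the two halves differ without any drift.

**Remark 2.1.** Two examples dictate the form of the results.

First, $S(m)=-\sin(\omega m)$ has no inversions for $L\le1/\omega$. A general theorem must therefore involve either the precision or an amplitude ratio.

Second, exceptional scales occur even with equal amplitudes. Fix $h\ge3$, take $a_n=1$, $\phi_n=0$ and $B=M^h$, and let $M\to\infty$. On $[0,M)$,

$$S(m)=\cos m+\cos(m/M)+h-2+o(1).$$

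By equidistribution, $X-Y$ tends in law to a symmetric variable with positive density on $(-2,2)$, plus an independent positive variable. Hence $\lim p_{\rm inv}(M)<1/2$, although $\log B\log M\to\infty$. So the limit of Du et al. does not hold for the actual scores at every length.

**Organization.** Sections 3–5 state the results. Appendices A–D prove them, and Appendix E discusses related work.

## 3 RoPE Fails to Prefer Nearer Positions, Whatever the Amplitudes

### 3.1 Every Base

**Theorem 1.** *For every $D_0$ and $\eta$ there is a constant $C$ such that the following holds for standard RoPE with $D\le D_0$, and for all $\mathbf q,\mathbf k$.*

*(a) At most $Cf$ scales are $\eta$-local.*

*(b) If $h\ge3$ and $\kappa=A/\min(a_0,a_1,a_2)$ is finite, then at most $C\log\kappa$ scales satisfy $|p_{\rm inv}(L)-1/2|>\eta$.*

See Appendix B.1 for the proof.

Part (b) concerns exactly the probability defined by Du et al. It tends to $1/2$ at almost all scales up to $M$ whenever $\kappa=M^{o(1)}$. Their assumption corresponds to $\kappa\approx h$.

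Part (a) does not follow from finite precision alone. The additive bias $-\ln(1+m)$ has range $\ln M$. At resolution $2^{-f}\ln M$, it is $\eta$-local at every scale up to $M$ once $f\ge\log_2\ln M+C_\eta$. RoPE with bounded density needs $f=\Omega(\log M)$, which is exponentially more bits.

### 3.2 The Sharp Count

**Theorem 2.** *Let $t\ge D_0\ge1$. There is a set $\mathcal E$ of Lebesgue measure at most $e^{-t}$, depending only on $t$ and $D_0$, with the following property. If $D\in[D_0,2D_0]\setminus\mathcal E$, then both parts of Theorem 1 hold with $C=C_\eta t$, where $C_\eta$ depends only on $\eta$.*

See Appendix B.2 for the proof.

Taking $t=D_0$, the fraction of scales up to $M$ that are $\eta$-local is at most

$$C_\eta\,\frac{hf}{\log B\,\log M}.$$

The parameter identified by Du et al. thus governs the actual probabilities. The set $\mathcal E$ does not depend on $\mathbf q,\mathbf k$, so the bound covers vectors trained for the chosen base.

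## 4 Other Frequencies Do Not Restore Locality in the Normal Model

Now let the $\omega_n\in[0,\pi]$ be arbitrary. This covers rescaled, partial and learned rotary embeddings.

**Theorem 3.** *Let $M=2^J\ge2$ and $0<\gamma<1$, and put*

$$\lambda=1+\sum_n\min\big(1,\sqrt{M\omega_n}\big)\le h+1.$$

*For all $\mathbf q,\mathbf k$, all but $\gamma J+Cf\log(2hJ)$ of the scales $L\le M$ satisfy*

$$\tilde p_f(L)\ge\frac12-C_\gamma\frac{\sqrt{\lambda f}}{J}.$$

See Appendix C for the proof.

For standard RoPE, $\lambda\le3+D(\ln M+2)$. When $D\ln M\ge1$, we therefore recover the rate of Du et al. up to a factor $\sqrt f$, with no condition on the amplitudes.

For any frequencies, if $\tilde p_f\le1/2-\eta$ at half of the scales up to $M$, then taking $\gamma=1/4$ gives

$$\log M\le C_\eta\big(\sqrt{hf}+f\log(2hf)\big).\tag{1}$$

## 5 How Far Can the Locality Bias Reach?

**Theorem 4.** *Let $M=2^J\le B$, $4\log_2J\le f\le J$ and $D\ge C$. Put $\Gamma=Df/J$. For standard RoPE there are $\mathbf q,\mathbf k$ such that:*

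*(a) if $\Gamma\ge C_\eta$, then $p_f(L)\le\eta$ for every even $L\in[C_\eta,M/C_\eta]$;*

*(b) $\tilde p_f(L)\le\frac12-c\min(1,\sqrt\Gamma)$ for every even $L\in[C,M/C]$.*

See Appendix D for the proof.

Suppose that $D$ is large, $f\ge4\log_2(Df)$ and $B\ge2^{Df}$. Part (a), with $J=\lfloor Df/C_\eta\rfloor$, gives $\Omega_\eta(Df)$ local scales. The construction also has $\log\kappa=O(f)$. Both parts of Theorem 2 are therefore optimal up to constants.

Part (b) matches the rate in Theorem 3, including the factor $\sqrt f$. With $B=M$ and $\eta$ small, it shows that (1) is optimal for large $h$ and $4\log_2h\le f\le h/\log^2h$. In this range, no frequency schedule improves on the geometric one by more than a constant factor in $\log M$.

| Result | Scores | Amplitudes | Frequencies | Bound |
|---|---|---|---|---|
| Du et al. | normal | nearly equal | standard | advantage $O(\sqrt{h/(\log B\log M)})$ |
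| Theorem 1 | actual | arbitrary | standard, bounded $D$ | $O(f)$ local scales |
| Theorem 2 | actual | arbitrary | standard, typical $D$ | $O(fh/\log B)$ local scales |
| Theorem 3 | normal | arbitrary | arbitrary | advantage $O(\sqrt{hf}/\log M)$ outside exceptional scales |

> **Takeaways.** A head can postpone position inversion by giving slower frequencies larger amplitudes. Each bit of precision pays for about $h/\log B$ doublings of the context, and for typical bases no choice of query and key does better.

## 6 Conclusion and Discussion

The loss of locality under RoPE does not depend on normal scores or equal amplitudes. Rotations do not fade, so a term that supplies decay at one scale disturbs every later scale. A logarithmic additive bias has no such cost.

## Limitations

**Constants.** Theorems 1 and 2 use compactness and give no numerical constants. They describe scaling laws and do not certify failure for a particular deployed model.

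**Remaining cases.** We do not know whether the exceptional set in Theorem 2 can be removed, or whether Theorem 3 holds for the actual scores.

**Scope.** We study positions in a single head with a fixed query and key. We do not treat token inversion or multilayer models, and we report no experiments.

## Appendix A. Tools for the RoPE Product

**Conventions.** Set $a_n=0$ for $n\ge h$. Write $\|\xi\|$ for the distance from $\xi$ to $2\pi\mathbb Z$, and $Z$ for a standard normal variable. Let $K=1+D$. Since $1-\theta\ge1/K$, distinct elements of $\{0\}\cup\{\pm\theta^n\}$ satisfy

$$|\zeta-\zeta'|\ge\max(|\zeta|,|\zeta'|)/K.\tag{2}$$

A tuple of signed frequencies is **paired** if it splits into pairs $(\zeta,-\zeta)$.

**The large sieve** (Montgomery and Vaughan, 1973, Theorem 1, in dual form). Take finitely many frequencies, distinct modulo $2\pi$, and let $\delta_\zeta=\min_{\zeta'\ne\zeta}\|\zeta-\zeta'\|$. If $m$ is uniform on $N$ consecutive integers, then

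$$\mathbb E\Big|\sum_\zeta c_\zeta e^{i\zeta m}\Big|^2\le\sum_\zeta|c_\zeta|^2\Big(1+\frac{3\pi}{N\delta_\zeta}\Big).\tag{3}$$

**Smooth windows.** Let $w\ge0$ be a Schwartz function with integral one and compactly supported Fourier transform. Put $\mathbb E_wF=L^{-1}\sum_{m\in\mathbb Z}w(m/L)F(m)$. By Poisson summation, $\mathbb E_w1=1$ for large $L$, and

$$\mathbb E_we^{i\xi m}=0\quad\text{if }L\|\xi\|>C_w.\tag{4}$$

Such windows approximate the uniform densities on $[0,1/2)$ and $[1/2,1)$ in $L^1$. So if a bounded sequence of functions has the same limiting mean under every $w$ as $L\to\infty$, it has that limiting mean on both halves.

### A.1 The Slow Terms Are Usually Negligible

**Lemma 1.** *Let $S$ have frequencies $\theta^n$ and satisfy $\sum a_n\le2^f\varepsilon$. Fix $R\ge2$ and $0<\tau<1$. Call a term fast if $L\theta^n\ge R$, and let $v^2=\varepsilon^2+\sum_{\rm fast}a_n^2$. At all but $C\tau^{-2}(K+\log R)f$ scales, the sum of the other terms has variance at most $\tau^2v^2$ on $[0,L)$.*

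*Proof.* For real $L>0$, put $x_n=L\theta^n$ and

$$V(L)=\varepsilon^2+\sum_na_n^2\frac{x_n}{1+x_n}.$$

This function is nondecreasing, with values in $[\varepsilon^2,(1+4^f)\varepsilon^2]$. Comparing term by term,

$$V(L)-V(L/2)\ge\frac16\sum_na_n^2\min(x_n,x_n^{-1}),\qquad V(L)-V(L/R^2)\ge\frac12\sum_{x_n<R}a_n^2\frac{x_n}{1+x_n}.$$

Let $\Delta(L)$ be $K$ times the first difference plus the second. Then $V\le v^2+2\Delta$.

The terms with $x_n<1$ differ from their value at $m=0$ by a total of at most

$$\sum_{x_n<1}a_nx_n\le\Big(K\sum_{x_n<1}a_n^2x_n\Big)^{1/2}.$$

By (2) and (3), the sum of the terms with $1\le x_n<R$ has mean square at most $C\sum_{1\le x_n<R}a_n^2(1+K/x_n)$. The variance in question is therefore at most $C\Delta$.

Using $1-y\le\ln(1/y)$ and telescoping,

$$\sum_{j\ge1}\frac{\Delta(2^j)}{V(2^j)}\le\big(K+\lceil2\log_2R\rceil\big)\ln(1+4^f).$$

Hence $\Delta\le c\tau^2V$ outside the stated number of scales. For small $c$, this gives $V\le2v^2$ and the claim. ∎

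### A.2 Small Fast Terms Form an Independent Normal Variable

**Lemma 2.** *Consider a sequence of real sums $U(m)=\sum c_\zeta e^{i\zeta m}$ over finite subsets of $\{\pm\theta^n\}$, with $K$ bounded. Let $\omega$ be the least $|\zeta|$ that occurs. Suppose that $L\omega\to\infty$, that $\alpha=\max|c_\zeta|\to0$, and that $1\ge\sum|c_\zeta|^2\to\sigma^2$. Then for every real sequence $\xi$ and every bounded continuous $g$,*

$$\mathbb E\big[e^{i\xi m}\big(g(U)-\mathbb Eg(\sigma Z)\big)\big]\to0$$

*when $m$ is uniform on either half of $[0,L)$.*

*Proof.* Constants here may depend on $r$ and on the bound for $K$. Consider tuples with $|\zeta_1|\ge\dots\ge|\zeta_r|$, with no two entries opposite, and with

$$|x+\zeta_1+\dots+\zeta_r|\le\omega/(4K).$$

Let $W_r$ be the supremum over real $x$ of the sum of $\prod|c_{\zeta_i}|$ over these tuples, and let $W_0=1$. We show by induction that $W_r\le C\alpha$ for $r\ge1$.

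- Suppose $|\zeta_1|\le4K|x|$. Since also $|x|\le(r+1)|\zeta_1|$, there are $O(1)$ choices of $\zeta_1$. These tuples contribute at most $C\alpha W_{r-1}$.
- Otherwise $|\sum\zeta_i|<|\zeta_1|/(2K)$, so $r\ge2$. By (2), $|\zeta_1+\zeta_2|\ge|\zeta_1|/K$. Hence $r\ge3$ and $|\zeta_3|\ge|\zeta_1|/(2Kr)$. The first three entries have comparable sizes, so these tuples contribute at most $C\sum|c_\zeta|^3W_{r-3}\le C\alpha W_{r-3}$.

Now expand $\mathbb E_w[e^{i\xi m}U^r]$. By (4), a tuple contributes only if its sum is within $C_w/L$ of one of $O(r)$ points of $-\xi+2\pi\mathbb Z$. From an unpaired tuple, delete opposite pairs until none remains. Summing over a deleted pair costs a factor at most one, so the unpaired tuples contribute $O(\alpha)$.

The paired tuples contribute $\mathbb E_w[e^{i\xi m}]\,\mathbb E(\sigma Z)^r+o(1)$. Indeed, those with more than one pairing have total weight $O(\alpha^2)$.

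By the method of moments, $U$ tends to $\sigma Z$ under the probability weights proportional to $w(m/L)(2+\cos(\xi m+\phi))$. Take $\phi=0,\pi,\pm\pi/2$ and subtract to get the claim for $\mathbb E_w$. Then pass to the two halves. ∎

### A.3 Large Fast Terms Have No Atoms

The next lemma adapts Zygmund's (1932) uniqueness argument.

**Lemma 3.** *Let $G$ be a compact abelian group with identity component $G_0$. Let $\mathcal X$ be a countable set of characters with distinct restrictions to $G_0$. Suppose that each nontrivial character has at most $C$ representations $\chi\overline{\chi'}$ with $\chi,\chi'\in\mathcal X$. If $F\in L^2(G)$ has spectrum in $\mathcal X$ and vanishes on a set $E$ of positive measure, then $F=0$.*

*Proof.* By Bessel's inequality, $\sum_{\chi\ne\chi'}|\widehat{1_E}(\chi\overline{\chi'})|^2\le C|E|$. Choose a finite set $\mathcal X_0$ such that the part of this sum with $\chi,\chi'\notin\mathcal X_0$ is at most $|E|^2/4$. Let $H$ have spectrum in $\mathcal X\setminus\mathcal X_0$, and let $E'\subset E$. Expanding the square and applying Cauchy–Schwarz gives

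$$\int_{E'}|H|^2\ge\Big(|E'|-|E|/2-\sqrt{C|E\setminus E'|}\Big)\|H\|_2^2.$$

The bracket is positive when $|E\setminus E'|$ is small.

Translation is continuous in $L^1$. So the identity has a neighborhood $O$ such that any $|\mathcal X_0|+1$ translates of $F$ by elements of $O$ vanish on a common set $E'$ with positive bracket. Some nontrivial combination of these translates has no coefficients in $\mathcal X_0$, and is therefore zero. Thus the characters in the spectrum of $F$, restricted to $O$, span a space of dimension at most $|\mathcal X_0|$.

A nonzero trigonometric polynomial on $G_0$ factors through a finite-dimensional torus, where it is analytic, so its zero set is null. Distinct characters of $G_0$ are therefore independent on $O\cap G_0$, and $F$ has finite spectrum. If $F\ne0$, the same fact on each coset of $G_0$ gives $|E|=0$, a contradiction. ∎

### A.4 From Limit Laws to Inversions

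**Lemma 4.** *Fix an integer $q\ge1$ and consider a sequence of RoPE products with $L\to\infty$. On each residue class modulo $q$, suppose that $S=c+vT+o(v)$ in probability, with $v\ge\varepsilon$, and that $T$ has the same limit law on both halves. Suppose that this law either has no atoms, or is concentrated at $0$ while $v/\varepsilon\to1$. Then $\liminf p_f\ge1/2$. If the first alternative holds on every class, then $p_{\rm inv}\to1/2$.*

*Proof.* Conditionally on each class,

$$\sup_y\big[\Pr(X>y+\varepsilon)-\Pr(Y>y)\big]\le o(1).$$

In the first alternative, this holds because the distribution functions converge uniformly. In the second, treat $y\ge c-\varepsilon/2$ and $y<c-\varepsilon/2$ separately.

Each class has probability $1/q+o(1)$ in each half, so the inequality holds unconditionally. With $Y'$ an independent copy of $Y$,

$$\Pr(X>Y+\varepsilon)\le\Pr(Y'>Y)+o(1)\le1/2+o(1).$$

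If no limit has atoms, the distribution functions of $X$ and $Y$ differ uniformly by $o(1)$, and $\Pr(Y'=Y)\to0$. This gives the last claim. ∎

## Appendix B. Position Inversion for Standard RoPE

For part (b) of either theorem, set $f=\log_2\kappa$, so that $\varepsilon=\min(a_0,a_1,a_2)$. Call a scale **violating** if it is counted in the part being proved. We pass to subsequences freely.

### B.1 Proof of Theorem 1

Suppose the theorem fails. Then there is a sequence of instances in which the number of violating scales, divided by $f$, tends to infinity. We may assume $\theta\to\theta_*\in[0,1)$.

**Step 1: remove periodic behavior.** Let $\Omega_*=\{0\}\cup\{\pm\theta_*^n:n\ge0\}$. Call two distinct elements *resonant* if their difference lies in $2\pi\mathbb Q$. If there is no resonant pair, put $q=1$ and change nothing.

Otherwise $P(\theta_*)\in2\pi\mathbb Q\setminus\{0\}$ for an integer polynomial $P$ with one or two terms. Since $\pi$ is transcendental, so is $\theta_*$. The polynomial of any other resonant pair is then a rational multiple of $P$.

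Let $n_0$ be an exponent of $P$. Every resonant pair contains one of $\pm\theta_*^{n_0}$. Moreover, for some fixed integers $s$ and $q\ge1$,

$$\theta_*^{n_0}-2\pi s/q\in\Omega_*\setminus\{\pm\theta_*^{n_0}\}.$$

On each residue class modulo $q$, term $n_0$ equals a cosine of the same amplitude and of frequency $\omega^*=|\theta^{n_0}-2\pi s/q|$. Call it the *extra term*. After this replacement, no two limit points of the signed frequencies and $0$ are resonant.

**Step 2: choose the scale.** Fix $R\ge2$. We discard $O_{R,q,D_0}(f)$ scales in four rounds.

First, discard the scales below $R^2$.

Second, if there is an extra term, let $\delta$ be the distance from $\omega^*$ to the nearest point of $\{0\}\cup\{\theta^n:n\ne n_0\}$. Discard the scales with $2^{-f}/R<L\delta<R$. Below this range, move $\omega^*$ to that nearest point and merge the two terms. This changes $S$ by at most $AL\delta\le\varepsilon/R$. Above this range, keep the extra term, count it as fast, and add its squared amplitude to $v^2$.

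Third, apply Lemma 1 with $\tau=1/R$ to the terms with frequencies $\theta^n$. Do this for each class and each of the two ranges, and discard the exceptional scales.

Fourth, call a fast frequency *heavy* if its amplitude is at least $v/R$. Discard $L$ if, in some class,

$$1/R\le L\|\xi\|\le R\tag{5}$$

for an integer combination $\xi$ of $2\pi/q$ and the heavy frequencies, with coefficients bounded by $R$.

To count the scales lost in the fourth round, fix a class and a range. Then $v$ is nondecreasing and lies in $[\varepsilon,2^{f+1}\varepsilon]$. The scales split into $O(f)$ runs, in each of which $v$ changes by a factor of at most two. Fast terms stay fast, so at most $4R^2$ frequencies are ever heavy in one run. They give $O_R(1)$ combinations, and each combination satisfies (5) at $O(\log R)$ scales.

We can therefore let $R\to\infty$ slowly and pick a violating scale $L$ that is not discarded. On each class,

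$$S=c+vT+o(v)\ \text{ in probability},\qquad T(m)=\sum_ib_i\cos(\nu_im+\varphi_i),\qquad\sum_ib_i^2=1-\varepsilon^2/v^2.$$

Distinct elements of $\{0,\pm\nu_i\}$ are at least $R/(KL)$ apart.

**Step 3: the halves have the same limit.** Fix a class and its sum $T$. Order the $b_i$ decreasingly, and assume that $b_i\to b_i^*$ and $\varphi_i\to\varphi_i^*$. Let $I=\{i\ge1:b_i^*>0\}$. The extra term either has a fixed index in $I$, or has vanishing amplitude and can be dropped.

Consider the vector

$$\big(e^{2\pi im/q},(e^{i\nu_jm})_{j\in I}\big).$$

Each of its Fourier coefficients is $\mathbb Ee^{i\xi m}$ for a fixed integer combination $\xi$. Since (5) fails, we may assume that each combination has $L\|\xi\|\to0$ or $L\|\xi\|\to\infty$. The coefficient tends to $1$ or $0$ accordingly, on both halves. The combinations of the first kind form a group. So on both halves the vector tends in law to a Haar-distributed element $x=(x_0,(x_j)_{j\in I})$ of the annihilator $G$ of that group.

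Take $N=|I|$ if $I$ is finite. Otherwise let $N\to\infty$ so slowly that $\sum_{j\le N}|b_je^{i\varphi_j}-b_j^*e^{i\varphi_j^*}|\to0$. The terms beyond $N$ satisfy the hypotheses of Lemma 2. They therefore tend to some $\sigma Z$, independent of $x$. By (3), the terms with $n<j\le N$ have total mean square at most $C\sum_{j>n}(b_j^*)^2+o(1)$. Letting $n\to\infty$, we find that on both halves

$$\big(e^{2\pi im/q},T\big)\Rightarrow\big(x_0,F(x)+\sigma Z\big),\qquad F(x)=\sum_{j\in I}b_j^*\operatorname{Re}\big(e^{i\varphi_j^*}x_j\big).$$

Conditioning on $x_0$ gives a common limit on our class.

**Step 4: atoms.** If $\sigma>0$, the limit has no atoms. If $\sigma=0$ and $I$ is empty, the limit is $0$ and $v/\varepsilon\to1$. In the remaining case, we check the hypotheses of Lemma 3 for $\mathcal X=\{1\}\cup\{x_j^{\pm1}:j\in I\}$.

The quotient of two members of this list corresponds to a difference $\xi$ of two distinct elements of $\{0,\pm\nu_j\}$, so $L|\xi|\to\infty$. If the quotient were trivial on $G_0$, it would have some finite order $u$, giving $L\|u\xi\|\to0$. Every limit point of $\xi$ would then lie in $2\pi\mathbb Q$, and so would equal $0$ by Step 1. This forces $L|\xi|\to0$, a contradiction.

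Next, consider finitely many representations of one nontrivial character. Their differences have size at most $2+o(1)$ and agree modulo $2\pi$ up to $o(1/L)$. Hence they all equal $\xi(1+o(1))$ for a single sequence $\xi$. At most four involve the extra term. In each of the others, (2) places the larger frequency in $[|\xi|/3,2K|\xi|]$, which leaves $O_{D_0}(1)$ choices. One member of a representation determines the other, so the number of representations is $O_{D_0}(1)$.

Lemma 3, applied to $F-y$ for each real $y$, shows that $F$ has no atoms.

**Step 5: conclusion.** Lemma 4 now contradicts the choice of $L$ in part (a).

For part (b), Steps 1 and 2 alter at most two of the terms $n=0,1,2$. If $\theta_*>0$, an unaltered one is eventually fast, because $L\ge R^2$. If $\theta_*=0$, nothing is altered and term $0$ is fast. In both cases $v^2\ge2\varepsilon^2$ on every class. No limit has atoms, so Lemma 4 gives $p_{\rm inv}\to1/2$, again a contradiction. ∎

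### B.2 Proof of Theorem 2

**Lemma 5.** *Let $t\ge D_0\ge1$. For all $D\in[D_0,2D_0]$ outside a set $\mathcal E$ of measure at most $e^{-t}$, the following holds for every $r\ge1$. If $P\ne0$ is an integer polynomial with lowest exponent $n$, whose coefficients have absolute sum at most $r$, then*

$$\|P(\theta)\|\ge e^{-C_rt}\theta^n.$$

*Proof.* Put $x=1/D$ and $\delta=e^{-C_rt}$. It suffices to bound the moduli of $P(\theta)/\theta^n$ and of $P(\theta)-2\pi\ell$, for $0<|\ell|\le r$, from below by $\delta$. Each of these has the form

$$g(x)=c_0+\sum_ic_ie^{-n_ix}.$$

Here the $n_i$ are distinct positive integers, the $c_i$ are integers with $\sum|c_i|\le r$, and $c_0$ lies in a finite set of nonzero numbers depending only on $r$.

Terms with $n_i>N=\lceil2D_0\ln(r/\delta)\rceil$ contribute at most $\delta$ in total. Deleting them leaves $O_r(N^r)$ functions. For each we exclude the set $\{|g|\le2\delta\}$.

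Since $\prod_i(1+n_i^{-1}\partial_x)g=c_0$, at every point some derivative of order $u\le r$ has modulus at least $2^{-r}|c_0|$. On the excluded set we have $u\ge1$, provided $\delta$ is small. By Rolle's theorem, a nonzero real exponential sum with $r+1$ terms has at most $r$ zeros. So each set $\{|g^{(u)}|\ge2^{-r}|c_0|\}$ consists of $O(r)$ intervals.

On an interval where $|g^{(u)}|\ge c$, the set $\{|g|\le2\delta\}$ has measure $O_u((\delta/c)^{1/u})$. This is van der Corput's sublevel estimate (see Carbery, Christ and Wright, 1999). The excluded values of $D$ thus have measure $O_r(D_0^2N^r\delta^{1/r})$. For large $C_r$, this is at most $2^{-r}e^{-t}$. Sum over $r$. ∎

Suppose Theorem 2 fails for this $\mathcal E$. Take a sequence of instances in which the number of violating scales, divided by $tf$, tends to infinity.

Apply Lemma 1 with $R=re^{C_rt}$ and $\tau=1/r$. Since $K\le3t$, it discards $O_r(tf)$ scales. We can therefore let $r\to\infty$ slowly and choose a violating scale $L\ge R$ at which $S=c+vT+o(v)$. Here $vT$ is the fast part, and the amplitudes of $T$ satisfy $\sum b_i^2=1-\varepsilon^2/v^2$.

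By Lemma 5, every unpaired tuple of at most $r$ fast signed frequencies has a sum $\xi$ with $L\|\xi\|\ge r$. By (4), each fixed moment of $T$ under a fixed window eventually equals that of

$$T'=\sum_ib_i\cos U_i,$$

where the $U_i$ are independent uniform angles.

Order the amplitudes decreasingly and pass to a subsequence. Lindeberg's theorem gives $T'\Rightarrow\sum b_i^*\cos U_i+\sigma Z$, with $Z$ independent of the $U_i$. These variables are uniformly sub-Gaussian, so the moments converge and determine the limit. Hence $T$ has this limit on both halves.

The limit has no atoms unless $\sum b_i^2\to0$, in which case it is $0$ and $v/\varepsilon\to1$. This cannot happen in part (b), because term $0$ is fast and $a_0\ge\varepsilon$. Lemma 4 with $q=1$ gives the contradiction. ∎

## Appendix C. Arbitrary Frequencies: Proof of Theorem 3

Normalize $A=1$. Let $\mu_j$ and $v_j$ be the mean and variance of $S$ on $[0,2^j)$. At scale $2^j$, put $d_j=(\mathbb EX-\mathbb EY)/2$ and $\Sigma_j^2=\operatorname{Var}X+\operatorname{Var}Y$. Then $v_j=\Sigma_j^2/2+d_j^2$.

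Call the numbers $e^{\pm i\omega_n}$ other than $1$ *nodes*. For $u\ge0$, let group $u$ consist of the $N_u$ nodes $y$ with $2^{-u}<|1-y|\le2^{1-u}$. Define

$$k_i=\frac1J+\sum_uN_u2^{-|u-i|/2},\qquad Q_j=\sum_{1\le i\le j}\frac{d_i^2}{k_i},\qquad g=\lceil4\log_2(2hJ)\rceil.$$

Summing geometric series gives $\sum_{i=1}^Jk_i\le C\lambda$. The next lemma says that earlier drift reappears as later variance, however the frequencies cluster.

**Lemma 6.** *For $L=2^j$,*

$$Q_{j-g}\le\frac CL\sum_{m\ge0}e^{-m/L}\big(S(m)-\mu_j\big)^2.$$

*Proof.* Let $\rho=1+1/L$, and let $\oint$ denote the average over the circle $|z|=\rho$. For each node $y$, put

$$b_y(z)=\frac{\rho(1-z\bar y)}{\rho^2-z\bar y}.$$

Then $b_y(y)=0$ and $b_y(0)=1/\rho$. On the circle, $|b_y|=1$ and $|1-b_y(z)|\le2/(L|z-y|)$. Let $\Theta_u$ be the product of the $b_y$ over group $u$, and let $\Theta=\prod_u\Theta_u$. The mean value property gives

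$$\oint|1-\Theta_u|^2=2-2\rho^{-N_u}\le2N_u/L.\tag{6}$$

The polynomial $\psi_i(z)=2^{-i}(1-z^{2^{i-1}})^2/(1-z)$ has coefficients $2^{-i}$ on the first half of $[0,2^i)$ and $-2^{-i}$ on the second. Pairing these coefficients with $S-\mu_j$ gives $d_i$. For $i\le j$, on the circle,

$$|\psi_i|\le Cw_i,\qquad w_i(z)=\min\big(2^i|1-z|,\ (2^i|1-z|)^{-1}\big).$$

Each $w_i$ is at most one and is $2^i$-Lipschitz. Also $\sum_iw_i\le C$.

Let $i\le j-g$ and $\delta=(2^iL)^{-1/2}$. Within distance $\delta$ of group $u$, we have $w_i\le2^{1-|u-i|}+2^i\delta$, and we use (6). On the rest of the circle we use $|1-\Theta_u|\le\sum_y|1-b_y|$, which bounds the integral there by $CN_u^2/(L^2\delta)$. Together these give

$$L\oint w_i|1-\Theta_u|^2\le CN_u2^{-|u-i|}+CN_u^22^{-g/2}.$$

Now $|1-\Theta|\le\sum_u|1-\Theta_u|$ and $\sum N_u\le2h$. Minkowski's inequality and then Cauchy–Schwarz yield

$$L\oint w_i|1-\Theta|^2\le C\Big(\sum_u\sqrt{N_u}\,2^{-|u-i|/2}+\frac1J\Big)^2\le Ck_i.\tag{7}$$

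Put $\psi=\sum_{i\le j-g}(d_i/k_i)\psi_i$ and $H=\psi(1-\Theta)=\sum_mH_mz^m$. The function $H$ is analytic for $|z|<\rho^2$. It agrees with $\psi$ at every node, and both vanish at $1$. Since $S(m)-\mu_j$ is a linear combination of the $m$-th powers of these points,

$$Q_{j-g}=\sum_mH_m\big(S(m)-\mu_j\big).$$

On the circle, $|\psi|^2\le C\sum_i(d_i/k_i)^2w_i$. By Parseval and (7),

$$\sum_m|H_m|^2\rho^{2m}=\oint|H|^2\le CQ_{j-g}/L.$$

Cauchy–Schwarz and $\rho^{-2m}\le e^{-m/L}$ finish the proof. ∎

**Returning to uniform windows.** Let $V_j=v_j+\varepsilon^2\in[4^{-f},2]$. Since $V_{j+1}\ge V_j/2$, the sequence $j+\log_2V_j$ is nondecreasing. Call $j\le J$ *steep* if $V_{j+r}>2^{2r/\gamma}V_j$ for some $r\ge1$. Any such $r$ is at most $2f+1$.

Cover the steep indices greedily, from the left, by disjoint intervals $[j,j+r)$ of this kind. Across each interval the sequence rises by more than $2r/\gamma$, and its total rise is at most $J+4f+2$. So at most $\gamma J/2+3f$ indices are steep.

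Jensen's inequality gives $(\mu_j-\mu_{j+r})^2\le2^rv_{j+r}$. Consequently,

$$\frac1L\sum_{m<2^rL}\big(S(m)-\mu_j\big)^2\le2\cdot4^rv_{j+r}.$$

If $j$ is not steep, Lemma 6 therefore gives

$$Q_{j-g}\le C\sum_{r\ge0}e^{-2^{r-1}}4^r2^{2r/\gamma}V_j=C_\gamma V_j.$$

**Counting scales.** Let $P_j=\varepsilon^2+Q_j$. Lemma 6 at $j=J+g$ shows that $P_J\le C$, so $\ln(P_J/P_0)\le Cf$. By telescoping, $P_j>2P_{j-g}$ for at most $Cfg$ indices $j\le J$. Discard these and the steep indices.

The remaining indices satisfy $P_j\le C_\gamma V_j$. Put $z_j=|d_j|/\sqrt{V_j}$. Summing over the remaining indices,

$$\sum z_j\le C_\gamma\Big(\sum_{j=1}^Jk_j\Big)^{1/2}\Big(\sum_{j=1}^J\frac{P_j-P_{j-1}}{P_j}\Big)^{1/2}\le C_\gamma\sqrt{\lambda f}.$$

After discarding at most $\gamma J/2$ further indices, we have $z_j\le C_\gamma\sqrt{\lambda f}/J$.

It remains to show that $\tilde p_f(2^j)\ge1/2-2z_j$. This is trivial if $z_j>1/4$. Otherwise, the identity $d_j^2(1-z_j^2)=z_j^2(\Sigma_j^2/2+\varepsilon^2)$ gives $2|d_j|\le3z_j\Sigma_j+\varepsilon$. Hence $\tilde p_f(2^j)\ge\Pr(Z\le-3z_j)\ge1/2-2z_j$. ∎

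## Appendix D. The Construction: Proof of Theorem 4

Let $\beta=f/(4J)\le1/4$, so that $D\beta=\Gamma/4$. Take all phases to be zero. Set $a_n=\omega_n^{-\beta}$ when $\omega_n>1/M$, and $a_n=0$ otherwise. Since $M\le B$, every $\theta^n>1/M$ has $n<h$.

For $0<b\le2$, summing a geometric series gives

$$\sum_{\omega_n>y}\omega_n^{-b}\le3(D/b)y^{-b}.\tag{8}$$

Thus $A\le12DJ2^{f/4}$ and $\varepsilon\le12D/J^2$.

Fix $R\ge4$ and an even $L\in[R,M/R]$. Write $x=m/L$ and $x_i=m_i/L$.

**Fast terms.** Let $H(m)=(DL^\beta)^{-1}\sum_{\omega_n>R/L}a_n\cos(\omega_nm)$. On either half, $|\mathbb E\cos(\omega_nm)|\le C/(L\omega_n)$. With (3) and (8), this gives

$$|\mathbb EH|\le C/R,\qquad\mathbb EH^2\le C(1/\Gamma+1/R).\tag{9}$$

**Slow terms.** The function $t\mapsto t^{-\beta}(1-\cos tx)$ is bounded, and has bounded derivative, uniformly in $\beta$ and $x\in[0,1]$. The points $\ln(L\omega_n)$ have spacing $1/D$. Comparing a Riemann sum with its integral, we get

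$$\frac{S(m)}{DL^\beta}=\text{const}-g(x)+H(m)+O(R/D),\qquad g(x)=\int_{L/M}^R\frac{1-\cos tx}{t^{1+\beta}}\,dt.\tag{10}$$

Extend the integral to $(0,\infty)$. The part below $L/M$ is $O(1/R)$. By integration by parts, the part above $R$ is a constant plus $O(1/(Rx))$. The full integral equals $c_\beta x^\beta$, where

$$c_\beta=\int_0^\infty t^{-1-\beta}(1-\cos t)\,dt\ge c/\beta.$$

It follows that for $0<x\le x'\le1$,

$$g(x')-g(x)\ge c(x'-x)-\frac C{Rx}.\tag{11}$$

**Part (a).** For $L\ge C_\eta$, we have $\eta/16\le x_1\le1/2-\eta/16$ with probability at least $1-\eta/2$. On this event, (10) and (11) give

$$\frac{X-Y-\varepsilon}{DL^\beta}\ge c\eta-\frac C{R\eta}-\frac{CR}D-\frac{12}{J^2}-|H(m_1)|-|H(m_2)|.$$

Choose $R$ large in terms of $\eta$, and then choose $C_\eta$ large. Since $D\ge\Gamma\ge C_\eta$ and $M\ge C_\eta^2$, the three deterministic errors total less than $c\eta/2$. By (9) and Chebyshev's inequality, so do the last two terms, except with probability $\eta/2$. Hence $p_f(L)\le\eta$.

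**Part (b).** The function $g$ is increasing on $[0,1/R]$, so $g(x_1)\le g(\max(x_1,1/R))$. Averaging (11) gives

$$\mathbb E[g(x_2)-g(x_1)]\ge c-C(\log R)/R.$$

Take $R$ to be a large absolute constant, and then take $D$ and $J$ large. By (9) and (10), $\mathbb E(X-Y)-\varepsilon\ge cDL^\beta$. Since $0\le g\le C\log R$, we also have $\operatorname{Var}(X-Y)\le C(1+1/\Gamma)D^2L^{2\beta}$. Therefore

$$\tilde p_f(L)\le\Pr\big(Z\le-c\min(1,\sqrt\Gamma)\big),$$

which proves (b). ∎

## Appendix E. Related Works

**Failure modes of RoPE.** Position inversion, the precision model and the normal model come from Du et al. (2026). Wu, Du and Peng (2026) prove finite-window moment bounds for arbitrary amplitudes, close in spirit to our use of (3). Their main theorem concerns token reversal and sensitivity to adjacent positions, and is conditional on calibration assumptions. They also describe extensions to other failure modes; our comparison is with the results stated in their main text. Liu (2026) derives constraints on the base from aliasing and precision.

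**Decay and frequency use.** Barbero et al. (2025) show that RoPE scores need not decay. Guo et al. (2026) rule out a uniform recency margin over all distances, while leaving finite ranges open. Wu, Liu and Jadbabaie (2026) match single frequencies to dependency lengths. Bruno et al. (2026) also describe RoPE phases by a Haar measure.

**Harmonic analysis.** Lemma 2 is a variant of the central limit theorem of Salem and Zygmund (1947), and Lemma 3 follows Zygmund (1932). Splitting a sum into a few large terms and a Gaussian remainder is a standard device, as is the metric argument in Lemma 5. Lemma 6 uses the classical Blaschke-product method and is related to the Nikolskii-type inequalities of Erdélyi (2017). The score in Theorem 4 is a truncated Weierstrass–Mandelbrot function (Berry and Lewis, 1980).
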